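# Small Cuts Govern the Regret of Case-Based Deployment-Time Learning on Bounded-Degree Topic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen language model can improve during deployment by storing the queries it solves and retrieving them later. The analysis of CASCADE (Guo et al., 2026) splits the regret of such an agent into a coverage gap and a retrieval regret, and bounds each separately. The two interact, because a poor retrieval loses a case that would have extended coverage. We determine their joint cost, up to logarithmic factors, in the following model. Queries fall into $N$ equally likely hidden topics, which form a known bounded-degree graph. A case from the same or an adjacent topic guarantees success, and every attempt succeeds with probability at least $p$. The success function lies in a known class of size at most $e^D$. For large $N$, $1/N\le p\le 1/2$ and $D\ge2\log N$, we express the minimax regret, for every such graph and every horizon, through the cost of cutting the graph into small components. At long horizons it is $\tilde\Theta(ND+ND^{1-\alpha}p^{-\alpha})$, where $\alpha=1$ for isolated topics, $1/2$ for trees, $1/(d+1)$ for $d$-dimensional grids and $0$ for expanders. In one example on a binary tree, coverage alone and retrieval alone each cost $\tilde O(N)$, while together they cost $\Omega(N^{3/2})$.

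## 1 Introduction

Guo, Du, Chen, Chang and Wang [1] study an agent built around a fixed large language model (LLM). For each query, their agent CASCADE retrieves a stored case, prompts the LLM with it and observes whether the answer is correct. Only correct answers are stored. Its regret is the sum of a *coverage gap*, incurred when the case bank holds nothing useful, and a *retrieval regret*, incurred when a useful case is overlooked.

Their coverage bound counts only the successes guaranteed by a minimum success probability $p$. Suppose the query space has dimension $d_0\ge1$ and consists of about $N$ regions within which solutions transfer. Up to logarithms, the bound is then $(N/p)^{1/d_0}T^{1-1/d_0}$. It becomes informative after $N/p$ rounds, when most regions have been solved by luck. There appears to be much room for improvement: a solved region makes its neighbours easy, so coverage should spread. However, it spreads only if the retriever finds the right cases at the edge of the covered set, and the retriever is still being learned.

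Here we determine how much of this improvement is attainable. We describe transfer between regions by a bounded-degree graph, and uncertainty about retrieval by a finite class of success functions. For $1/N\le p\le1/2$ and a class-size budget of at least $N^2$, we prove lower and upper bounds that match up to logarithmic factors on every large graph of bounded degree. The lower bound hides the cases that lead across a small cut among many easy cases. The upper bound shows that, apart from the usual cost of bandit feedback, such cuts are the only obstacle.

The scale $N/p$ cannot be improved when topics are isolated. On a connected graph, its factor $1/p$ can always be reduced to $p^{-1/2}$. On a tree this exponent is optimal, even when a known retriever would need only logarithmically many visits per topic.

## 2 Case-Based Learning on a Topic Graph

Each query belongs to one of $N$ equally likely *topics*, the vertices of a graph $G=(V,E)$. A stored case solves every query in its own topic and in adjacent topics. The agent knows $G$, but it does not observe topics. It knows that the true success function is one of at most $e^D$ candidates, each with its own assignment of queries to topics.

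For a nonempty set $U\subseteq V$, let $k(U)$ be the size of the largest component of the induced graph $G[U]$. Let $\partial U$ be the set of edges leaving $U$. Define

$$
\Psi_T=\max_{\emptyset\ne U\subseteq V}\;|U|\,\min\left\{\frac TN,\ \frac1{p\,k(U)},\ \frac{ND}{|\partial U|}\right\},
\qquad
\Phi_T=\min\{T,ND\}+\Psi_T, \tag{1}
$$

where $ND/0=\infty$. We call the expression being maximised the *value* of $U$.

The following heuristic explains the definition. The bank can enter a component of $U$ by luck, which takes about $N/(p\,k(U))$ rounds or longer. It can also enter across a boundary edge. An agent that must guess which case lies at the other end of the edge does this with probability about $|\partial U|/N^2$ per round. It needs roughly $D$ correct guesses to identify the success function. Until luck or identification takes effect, it loses about $|U|/N$ per round.

## 3 Results

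Throughout this section, the degree is bounded, $N$ is large, $1/N\le p\le1/2$ and $D\ge2\log N$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(NT)$. Formal statements are in Section 5.3.

### 3.1 Results on General Graphs

**Minimax regret.** For every graph and every horizon, the minimax regret is $\tilde\Theta(\Phi_T)$. The lower bound allows the agent unlimited computation and access to its entire bank. The upper bound also tolerates imperfect transfer: if a neighbouring case fails with probability at most $\eta\le1/8$, the bound grows by $O(\eta T)$.

### 3.2 Results on Specific Geometries

**Dependence on the base success probability.** Table 1 evaluates $\Phi_T$ on four families. All four satisfy the coverage assumptions of [1] with the same parameters (Remark 1). Their optimal regrets differ polynomially in $1/(pD)$ when $pD<1$.

**Table 1. Minimax regret up to logarithmic factors.** At horizon $T$, take the minimum of the entry and $T$.

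| Topic graph | Minimax regret |
|---|---|
| No edges | $ND+N/p$ |
| Any bounded-degree tree | $ND+N\sqrt{D/p}$ |
| $d$-dimensional grid | $ND+ND^{d/(d+1)}p^{-1/(d+1)}$ |
| Bounded-degree expander | $ND$ |

**Coverage and retrieval costs do not add.** Take the complete binary tree, $p=1/N$, at most $N^2$ candidates and horizon about $N^{3/2}$. An agent that knows the success function has regret $O(N\log N)$. An agent that must learn it, but may store every query with its correct solution, has regret $O(N\log^2N)$. When both difficulties are present, there is a class on which every agent has worst-case coverage gap $\Omega(N^{3/2})$.

**Continuous query spaces.** Suppose queries are uniform on $[0,1]^d$ under an unknown embedding, and the failure probability is at most $L$ times the distance to the retrieved case. The grid entry of Table 1, with $N=L^d$, then gives the number of rounds needed to reach a small constant average regret, up to logarithmic factors.

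## 4 Discussion

The coverage gap is partly a consequence of earlier retrieval. In the tree example, one agent has retrieval regret only $O(N)$, yet its coverage gap is $\Omega(N^{3/2})$, against $O(N\log N)$ for perfect retrieval. Its errors are rare, but they fall on the queries that would open new parts of the graph. Low retrieval regret against one's own bank therefore does not certify that the bank is growing well.

The results have several limits. We measure uncertainty by $D$, whereas [1] uses a neural tangent kernel norm. Our lower bound applies to CASCADE, but our upper bound uses a different agent, which knows $G$ and enumerates the class. The minimax regret is a worst case over classes, and an informative pretrained embedding may correspond to a much easier class. The graph affects the rate only when $pD<1$. Finally, we assume equal topic probabilities and one retrieved case per round, and we leave the range $p<1/N$ open.

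## 5 Methods

### 5.1 Problem Formulation

Queries $q_1,q_2,\dots$ are independent draws from a distribution $\mathcal P$ on $\mathcal Q$. Each query has one correct solution, so we identify a successful case with its query. The symbol $\bot$ means that no case is retrieved. A *utility* is a function $f:\mathcal Q\times(\mathcal Q\cup\{\bot\})\to[0,1]$.

The bank $\mathcal M_1$ is empty. In round $t$, the agent sees $q_t$, chooses $c_t\in\mathcal M_t\cup\{\bot\}$ and observes $r_t\sim\mathrm{Bernoulli}(f(q_t,c_t))$. The query joins the bank exactly when $r_t=1$. The regret and the coverage gap are

$$
R_T=\mathbb E\sum_{t=1}^T(1-r_t),\qquad
R_T^{\rm cov}=\mathbb E\sum_{t=1}^T\Big(1-\max_{c\in\mathcal M_t\cup\{\bot\}}f(q_t,c)\Big).
$$

Their difference $R_T-R_T^{\rm cov}\ge0$ is the retrieval regret.

Let $G$ have $N$ vertices and maximum degree at most $\Delta$, where $\Delta\ge1$. Write $u\simeq v$ if the vertices $u,v$ are equal or adjacent.

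**Definition 1.** A utility $f$ is *$(G,p,\eta)$-admissible* if $f\ge p$ everywhere and there is a *topic map* $\phi_f:\mathcal Q\to V$ such that

$$
\mathcal P(\phi_f=v)=\frac1N\ \text{ for all }v,
\qquad
f(q,c)\ge1-\eta\ \text{ whenever }\phi_f(q)\simeq\phi_f(c).
$$

The agent knows $G,p,T$, a finite class $\mathcal F$ of admissible utilities containing the true one, and a topic map for each member. The *minimax regret* is

$$
\mathfrak R_T(G,p,D)=\sup_{\mathcal Q,\mathcal P,\mathcal F}\ \inf_{\text{agent}}\ \max_{f\in\mathcal F}R_T,
$$

where $\mathcal F$ ranges over classes of at most $e^D$ utilities that are $(G,p,0)$-admissible. Implicit constants depend only on $\Delta$ unless stated otherwise.

**Remark 1.** The coverage analysis of [1] assumes a metric $d_{\mathcal Q}$ with $1-f(q,c)\le L_{\mathcal Q}d_{\mathcal Q}(q,c)$, a bound $f\ge p_{\min}$, and i.i.d. queries with $\mathcal P(B(q,r))\ge C_0r^{d_0}$ up to the diameter. For a $(G,p,0)$-admissible utility, put

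$$
d_{\mathcal Q}(q,c)=\tfrac12\min\{2,\ \mathrm{dist}_G(\phi_f(q),\phi_f(c))\}.
$$

This pseudometric satisfies those inequalities with $L_{\mathcal Q}=1$, $p_{\min}=p$, $C_0=1/N$ and any $d_0>0$. The instances that prove Theorem 1 have finite $\mathcal Q$ and uniform $\mathcal P$. For them, placing distinct queries of one topic at a sufficiently small common distance gives a metric with the same parameters.

### 5.2 An Agent That Tests Before It Grows

A *policy* $\pi$ maps each query to a distribution on already stored cases and $\bot$. Write $g(q,\pi)=\mathbb E_{c\sim\pi(q)}g(q,c)$ and $\mathrm{err}(\pi)=1-\mathbb E_qf(q,\pi)$.

The agent works in epochs. It selects a topic map by testing nearly unbiased samples of cases, freezes that map, and then grows coverage from fresh cases. Because the map is frozen first, its errors cannot concentrate around the fresh cases.

The first epoch has scale $t=\lceil800ND\rceil$ and starts from the policy that always chooses $\bot$. Each later epoch doubles $t$ and starts from the previous output. Set

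$$
\ell=\lceil4\log_2(NT)\rceil,\qquad \epsilon=\frac{ND}t\le\frac1{800},\qquad k=\frac N{pt}.
$$

**Algorithm 1. One epoch at scale $t$, with input policy $\pi$.**

1. **Calibrate.** Play $\pi$ for $4t\ell$ rounds. Choose $g_0\in\mathcal F$ to maximise the likelihood of the rewards under the success probabilities $g_0(q,\pi)$. Put $\hat b(q)=g_0(q,\pi)$ and $S=\{q:\hat b(q)\ge7/8\}$. Define two subroutines.
   - To *draw* a case, play $\pi$ for $\lceil2\ell/p\rceil$ rounds. Mark each solved query $q$ with probability $p/\hat b(q)$, and return the first marked query. If none is marked, play $\pi$ for the rest of the epoch and output $\pi$.
   - To *try* a case $c$ on $q$, play $\pi$ if $q\in S$, and retrieve $c$ otherwise.
2. **Test.** Repeat $n_2=\lceil256(\Delta+1)(D+\ell)/\epsilon\rceil$ times: draw a case and try it on the next $N$ queries. Choose $g\in\mathcal F$ to maximise the likelihood of the outcomes of these trials on queries outside $S$. Put $\phi=\phi_g$.
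3. **Seed and grow.** Topics in this stage are those of $\phi$. Draw $n_3=\lceil32N\ell/\max\{k,1\}\rceil$ cases, called *seeds*. In sweep $0$, each topic containing a seed takes its first seed as its *representative*. Then run $I=\lceil2\ell/\epsilon\rceil$ sweeps of $8\Delta N\ell$ rounds each. In sweep $j$:
   - An ordered edge $(u,v)$ is active if $u$ obtained its representative in sweep $j-1$.
   - Assign arriving queries of topic $v$ to the active edges into $v$, in a fixed order, until each edge has received $\ell$ queries. Play $\pi$ on unassigned queries.
   - On a query assigned to $(u,v)$, try the representative of $u$. If this succeeds and $v$ has no representative, the query becomes its representative.
4. **Collect.** Let $\pi^\circ$ try the representative of $\phi(q)$ on $q$, and play $\pi$ if there is none. Play $\pi^\circ$ for $4N\ell$ rounds. Let $\mathcal C$ consist of $\bot$ and the queries solved in these rounds.
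5. **Exploit.** Run the bandit rule of Lemma 3 on $\mathcal C$ for $t$ rounds. Output the uniform mixture $\pi'$ of the $t$ policies it used.

### 5.3 Minimax Regret

The lower bounds use the range

$$
N\ge48(\Delta+1),\qquad \frac1N\le p\le\frac12,\qquad D\ge2\log N. \tag{2}
$$

**Theorem 1 (Lower bound).** Under (2), for every $G$ and every $T\ge1$,

$$
\mathfrak R_T(G,p,D)=\Omega\left(\frac{\Phi_T}{\log N}\right).
$$

**Theorem 2 (Upper bound).** Let $N\ge2$, $p\ge1/N$, $D\ge1$ and $\eta\le1/8$. For every class of at most $e^D$ utilities that are $(G,p,\eta)$-admissible, and every true utility in the class, the agent of Section 5.2 satisfies

$$
R_T\le144\,\eta T+O\big(\Phi_T\log^4(NT)\big).
$$

In particular, $\mathfrak R_T(G,p,D)=\tilde\Theta(\Phi_T)$ under (2).

**Corollary 1 (Rates).** For $p\ge1/N$ and $D\ge1$,

$$
\Phi_T=\Theta\big(\min\{T,\ ND+ND^{1-\alpha}p^{-\alpha}\}\big),
$$

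where $\alpha=1$ for the edgeless graph, $\alpha=1/2$ for every tree, $\alpha=1/(d+1)$ for the grid $[m]^d$, and $\alpha=0$ for expanders. Here an expander satisfies $|\partial A|\ge h|A|$ whenever $|A|\le N/2$, and constants may depend on $d$ and $h>0$. The upper bound with $\alpha=1/2$ holds for every connected graph.

**Corollary 2 (The costs do not add).** Let $G$ be a sufficiently large complete binary tree, $p=1/N$ and $T=\lceil N^{3/2}\rceil$. Consider classes of at most $N^2$ utilities that are $(G,p,0)$-admissible.

- (a) For every class, an agent that knows $f$ achieves $R_T=O(N\log N)$.
- (b) For every class, if all queries are retained regardless of the outcome, an agent that does not know $f$ achieves $R_T=O(N\log^2N)$.
- (c) For some class, in the original protocol, every agent has $\max_fR_T^{\rm cov}=\Omega(N^{3/2})$. For the same class, some agent has retrieval regret $O(N)$ under every $f$.

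**Corollary 3 (Continuous queries).** Fix an integer $d\ge1$. Let $L$ be a sufficiently large integer, $L^{-d}\le p\le1/2$ and $D\ge2d\log L$. Consider classes of at most $e^D$ utilities $f\ge p$. Suppose each has a map $\psi_f$ that carries $\mathcal P$ to the uniform law on $[0,1]^d$ and satisfies $1-f(q,c)\le L\|\psi_f(q)-\psi_f(c)\|_\infty$. Put

$$
T^\star=L^d\big(D+D^{d/(d+1)}p^{-1/(d+1)}\big).
$$

For every such class and every $\varepsilon\in(0,1)$, some agent has $R_T\le\varepsilon T+O_{d,\varepsilon}(T^\star\log^4(LT))$. For every $T$, there is such a class on which every agent has $\max_fR_T=\Omega_d(\min\{T,T^\star/\log L\})$.

Supplementary Note B proves Theorem 1, Note C proves Theorem 2, and Note D proves the corollaries.

---

# Supplementary Notes

## A Comparison with Existing Works

**Learning with a Growing Memory.** The protocol and the regret decomposition are due to Guo et al. [1]. Their coverage bound is stated for every retriever and does not use the spread of coverage. Our results are consistent with it. Xu et al. [2] study an action library with an unknown quadratic distance and obtain regret that is optimal in the horizon. Their learner can always create an action at a fixed price, so creation does not depend on successful retrieval.

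**Self-Improvement on Graphs.** Chen and Li [3] prove that self-play expands the set of proved theorems exponentially when the training error is small relative to the conductance of a theorem graph. Jiang [4] proves converses, including one for a curriculum that keeps a proof library. These are the closest graph-based results that we know, and the idea that errors on a small boundary can stall growth appears in [4]. Both works take the error level as given and let the curriculum access neighbouring problems. Here queries arrive at random, and adjacency between them must be learned from bandit feedback. We prove that the stalling errors are statistically unavoidable for every agent, and give a matching regret bound for each bounded-degree graph.

**Growth and Fragmentation.** The exponent $1/(d+1)$ is familiar from nucleation-and-growth models on lattices [5], where it comes from volume growth. In our setting it comes from isoperimetry. The binary tree separates the two explanations, because it has exponential volume growth and very small cuts. The cost of cutting a graph into small components has been studied as fragmentability [6] and as Elek's hyperfiniteness (see [7]). Lemma 4 uses Awerbuch's ball-growing argument [8].

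**Bandit Tools.** The term $ND$ is an instance of the known price of bandit feedback with many labels (compare [10]). We prove it for our protocol for completeness. Lemma 3 is a constant-factor variant of FastCB [9], and Lemma 2 is the standard Hellinger bound for maximum likelihood (see [11]). Lemma 1 is a sampling argument in the style of Newman [12]. Our contribution is the term $\Psi_T$, with the construction that forces it and the agent that attains it.

## B Lower Bound Analysis

Both constructions start from a random utility and replace its distribution by a short list.

**Lemma 1.** Consider at most $B$ events concerning a random variable $y$, each of probability at most $\rho\le1$. If $J\rho>3\log B$, there is a list of $J$ possible values of $y$ in which each event has frequency at most $2\rho$.

*Proof.* Sample the list independently. By the Chernoff bound, a given event has frequency above $2\rho$ with probability at most $e^{-J\rho/3}<1/B$. Take a union bound. ∎

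Throughout this note we realise rewards as $r_t=\mathbf 1\{u_t\le f(q_t,c_t)\}$, with independent uniform $u_t\in[0,1]$. Let $\omega$ collect the queries, the variables $u_t$ and the agent's random bits. Given $\omega$ and $f$, the run is deterministic.

### B.1 Hiding the Gates of a Cut

**Proposition 1.** Assume (2). Let $U\ne\emptyset$ satisfy $|U|\le N/2$ and $|\partial U|\le|U|/(8\Delta)$. There is a class of at most $e^D$ $(G,p,0)$-admissible utilities on $N$ equally likely queries such that every agent has

$$
\max_fR_T^{\rm cov}\ \ge\ \frac{|U|}{16}\min\left\{\frac TN,\ \frac1{48p\,k(U)},\ \frac{ND}{384\Delta|\partial U|\log N}\right\}.
$$

*Proof.* Let $U_1,\dots,U_m$ be the components of $G[U]$. The *gates* $\Gamma_a$ are the vertices of $U_a$ with a neighbour outside $U$, and the *core* is $A_a=U_a\setminus\Gamma_a$. Put $A=\bigcup_aA_a$ and $X=V\setminus A$. Then $|X|\ge N/2$ and $\sum_a|\Gamma_a|\le|\partial U|\le N/16$. Every neighbour of a vertex of $A_a$ lies in $A_a\cup\Gamma_a$.

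For $q\in A$, let $\delta(q)$ be the number of gates adjacent to $q$, and set $\delta=0$ on $X$. Then

$$
\sum_q\delta(q)\le\Delta|\partial U|,\qquad
|\{q\in A:\delta(q)=0\}|\ge|U|-(1+\Delta)|\partial U|\ge\tfrac34|U|. \tag{S1}
$$

*The random utility.* Take $\mathcal Q=V$ with the uniform distribution. Arrange $X$ on a cycle, fix an order within each $\Gamma_a$, and process the nonempty gate sets in decreasing order of size. For each $a$, choose an arc of $|\Gamma_a|$ consecutive points, uniformly among those disjoint from the earlier arcs. Let $y_a$ be its starting point.

An earlier arc of length $w\ge|\Gamma_a|$ excludes at most $2w$ starting points. So at least $N/2-N/8\ge N/4$ choices always remain. For any $n$ distinct indices $a_i$ and any points $x_i$, the chain rule gives

$$
\Pr[y_{a_1}=x_1,\dots,y_{a_n}=x_n]\le(4/N)^n. \tag{S2}
$$

Let $\phi_y$ be a permutation of $V$ that fixes $A$ pointwise and sends the $j$-th point of arc $a$ to the $j$-th vertex of $\Gamma_a$. Set $f_y(q,c)=1$ in each of the following cases, and $f_y(q,c)=p$ otherwise:

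1. $q\in X$;
2. $q$ and $c$ lie in the same core;
3. $q\in A$, $c\in X$, and $\phi_y(c)$ is adjacent to $q$.

This utility is $(G,p,0)$-admissible with topic map $\phi_y$. For $q\in A_a$, the function $f_y(q,\cdot)$ depends on $y$ only through $y_a$.

*The class.* Put

$$
n=\min\left\{\left\lfloor\frac D{2\log N}\right\rfloor,\ \left\lceil\frac{|U|}{4k(U)}\right\rceil\right\}\ge1,\qquad J=N^{2n}\le e^D.
$$

There are at most $N^{2n}$ events of the form (S2), and $J(4/N)^n=(4N)^n>6n\log N$. Lemma 1 gives a list of length $J$ in which each has frequency at most $2(4/N)^n$. Let $\mathcal F$ consist of the corresponding utilities. From now on, $y$ is uniform on this list and independent of $\omega$.

*Few gates are found.* Call a round a *hit* if case 3 holds for $(q_t,c_t)$. Call it *fresh* if it is the first hit whose query lies in that core.

Fix $\omega$, times $t_1<\dots<t_n$ with $q_{t_i}\in A$, and gates $z_i$ adjacent to $q_{t_i}$. Suppose that under both $y$ and $y'$, the first $n$ fresh hits occur at these times, and the case retrieved at time $t_i$ has topic $z_i$. We show by induction that the two runs coincide up to time $t_n$. If they agree before round $t$, they retrieve the same case $c_t$. There are three possibilities.

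- If $t=t_i$ and $q_t\in A_a$, both runs succeed. Moreover, $\phi_y(c_t)=z_i=\phi_{y'}(c_t)$ forces $y_a=y'_a$.
- If $q_t$ lies in a core $A_a$ that was hit earlier, then $y_a=y'_a$, so the utilities agree.
- Otherwise the round is a hit in neither run, and again the utilities agree.

Thus all values of $y$ compatible with $(t_i,z_i)_{i\le n}$ agree on $n$ distinct coordinates, and have total probability at most $2(4/N)^n$. Given the times, there are $\prod_i\delta(q_{t_i})$ choices of gates. Summing, averaging over the independent queries, and using (S1) and $\binom\tau n\le(3\tau/n)^n$, we obtain

$$
\Pr[\text{at least $n$ fresh hits by round }\tau]
\le2\binom\tau n\left(\frac{4\Delta|\partial U|}{N^2}\right)^n
\le2\left(\frac{12\Delta|\partial U|\,\tau}{nN^2}\right)^n. \tag{S3}
$$

*The coverage gap.* Take $\tau=\lfloor\tau_0\rfloor$, where

$$
\tau_0=\min\left\{\frac N{16p\,k(U)},\ \frac{nN^2}{96\Delta|\partial U|}\right\}.
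$$

Then (S3) is at most $1/4$. Call a round *lucky* if $q_t\in A$ and $u_t\le p$. The expected number of lucky rounds by time $\tau$ is at most $\tau p|U|/N\le|U|/(16k(U))$. By Markov's inequality, this number exceeds $|U|/(4k(U))$ with probability at most $1/4$.

The first stored case of a core comes from a lucky round or a fresh hit. Hence, for each $t\le\tau+1$, with probability at least $1/2$ the bank $\mathcal M_t$ meets at most

$$
\frac{|U|}{4k(U)}+n-1\le\frac{|U|}{2k(U)}
$$

cores. These cores contain at most $|U|/2$ vertices. By (S1), at least $|U|/4$ queries then have $\delta(q)=0$ and lie in a core that the bank does not meet. For such a query, every available choice has utility $p\le1/2$. Since $q_t$ is independent of $\mathcal M_t$, the coverage gap averaged over $y$ is at least

$$
\frac{|U|}{16N}\min\{T,\tau_0\}.
$$

Finally, either $n\ge D/(4\log N)$ or $n\ge|U|/(4k(U))$. In the first case, the second term of $\tau_0$ is at least $N^2D/(384\Delta|\partial U|\log N)$. In the second case, the bounds $|\partial U|\le|U|/(8\Delta)$ and $p\ge1/N$ make it at least $N^2/(48k(U))\ge N/(48p\,k(U))$. ∎

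### B.2 The Cost of Identifying the Utility

**Proposition 2.** Assume (2). For every $T$, there is a class of at most $e^D$ $(G,p,0)$-admissible utilities on a finite uniform query space such that every agent has $\max_fR_T=\Omega(\min\{T,ND/\log N\})$.

*Proof.* Put

$$
\gamma=\frac{\Delta+1}N\le\frac1{48},\qquad n_0=\left\lfloor\frac D{2\log N}\right\rfloor,\qquad
\tau=\min\left\{T,\left\lfloor\frac{n_0}{24\gamma}\right\rfloor\right\},\qquad n=\lceil24\gamma\tau\rceil .
$$

Then $1\le n\le n_0$, $n-1\le\tau/2$ and $\tau\le nN/48$.

Identify $V$ with $\mathbb Z_N$, and let $\mathcal Q=[2\tau^2]\times\mathbb Z_N$. Call the first coordinate of a query its *label*. For independent uniform shifts $y_a\in\mathbb Z_N$, put $\phi_y(a,i)=i+y_a$. Let $f_y(q,c)=1$ if $c\ne\bot$ and $\phi_y(q)\simeq\phi_y(c)$, and call such a pair a *hit*. Otherwise let $f_y(q,c)=p$.

Call a sequence of $n$ query–case pairs *triangular* if each query's label differs from the label of its case and from all labels in earlier pairs. Revealing shifts in order shows that a triangular sequence consists entirely of hits with probability at most $\gamma^n$. There are at most $B=|\mathcal Q|^{2n}$ sequences, and $|\mathcal Q|\le(nN)^3$. With $J=N^{2n}\le e^D$ and $N\ge96$,

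$$
J\gamma^n\ge(2N)^n\ge2Nn^2>18n^2\log N\ge3\log B.
$$

Apply Lemma 1, and draw $y$ uniformly from the resulting list.

The first $\tau$ queries have distinct labels with probability at least $3/4$. Fix such an $\omega$. The times of the first $n$ hits determine the run up to the last of them, and the pairs played at those times form a triangular sequence. Therefore

$$
\Pr[\text{at least $n$ hits by round }\tau]\le\frac14+2\binom\tau n\gamma^n\le\frac14+2\cdot8^{-n}\le\frac12.
$$

The expected number of rounds without a hit is thus at least $\tau/4$. Each fails with probability $1-p\ge1/2$, so the average regret is at least $\tau/8$. ∎

### B.3 Proof of Theorem 1

Proposition 2 accounts for the term $\min\{T,ND\}$. Let $U$ attain $\Psi_T$. If $k(U)>N/4$, then $\Psi_T\le\min\{T,4/p\}\le4\min\{T,ND\}$, and we are done.

Otherwise, *trim* $U$ to a set $U'$ as follows. If $|U|\le N/2$, keep all of it. If not, add its components one at a time until their total size first reaches $N/4$. In both cases,

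$$
|U|/4\le|U'|\le N/2,\qquad k(U')\le k(U),\qquad|\partial U'|\le|\partial U|.
$$

So $U'$ has value at least $\Psi_T/4$. If $|\partial U'|>|U'|/(8\Delta)$, this value is at most $\min\{T,8\Delta ND\}$, and Proposition 2 again suffices. Otherwise Proposition 1 applies to $U'$ and gives regret $\Omega(\Psi_T/\log N)$. ∎

## C Upper Bound Analysis

### C.1 Preliminary

The squared Hellinger distance between Bernoulli laws is

$$
\mathsf h(x,y)=1-\sqrt{xy}-\sqrt{(1-x)(1-y)}.
$$

It is symmetric and is unchanged when both arguments are replaced by their complements. We use the standard inequalities

$$
(\sqrt x-\sqrt y)^2\le2\mathsf h,\qquad x\le2y+4\mathsf h,\qquad(x-y)^2\le2\mathsf h\le\mathrm{KL}(x\,\|\,y). \tag{S4}
$$

**Lemma 2.** Suppose $n$ i.i.d. observations are generated under $f\in\mathcal F$, where $|\mathcal F|\le e^D$. Let $\mathcal L_g$ be the conditional likelihood of the rewards in one observation, and put $a(g)=1-\mathbb E\sqrt{\mathcal L_g/\mathcal L_f}$. With probability at least $1-e^{-\ell}$, every maximum likelihood estimate $g$ has $a(g)\le(D+\ell)/n$.

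*Proof.* Apply Markov's inequality to the square root of the full likelihood ratio. A fixed $g$ has likelihood at least that of $f$ with probability at most $(1-a(g))^n\le e^{-na(g)}$. Take a union bound. ∎

**Lemma 3.** Let $\mathcal C$ be a fixed nonempty set of at most $K$ available choices, and put $x^\star(q)=1-\max_{c\in\mathcal C}f(q,c)$. There is a rule whose successive policies satisfy, for every $m$,

$$
\sum_{s=1}^m\mathbb E\,\mathrm{err}(\pi_s)\le8m\,\mathbb E_qx^\star(q)+10KD.
$$

*Proof.* Let $\bar f_s$ be the posterior mean before round $s$, under the uniform prior on $\mathcal F$. For a query $q$, put $x_c=1-f(q,c)$, $y_c=1-\bar f_s(q,c)$ and $y_*=\min_cy_c$. Fix one minimiser. Give every other choice probability $w_c=y_*/(Ky_c)$, where $y_*/y_c=1$ if both vanish, and give the minimiser the remaining probability. Then $Kw_c\ge y_*/y_c$ for every $c$, and $\sum_cw_cy_c\le2y_*$.

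Put $H_s=\sum_cw_c\mathsf h(x_c,y_c)$. By (S4), $\sum_cw_cx_c\le4y_*+4H_s$. For a truly best choice $c$, we also have $y_c\le2x^\star+4\mathsf h(x_c,y_c)$. Multiplying by $y_*/y_c\le\min\{1,Kw_c\}$ gives $y_*\le2x^\star+4KH_s$. Hence

$$
\sum_cw_cx_c\le8x^\star+20KH_s.
$$

The mixture likelihood is at least $e^{-D}$ times the likelihood of $f$. The expected Kullback–Leibler errors of its predictions therefore sum to at most $D$. By (S4), $\sum_s\mathbb EH_s\le D/2$. ∎

**Lemma 4.** Let $Z\subseteq V$, $k>0$ and $0<\epsilon\le1$, and let the integer $I$ satisfy $(1+\epsilon)^I>N$. Let $W$ be the set of vertices outside $Z$ whose radius-$I$ ball in $G-Z$ has at most $k$ vertices. If $W\ne\emptyset$, there is a set $U$ with

$$
|W|\le2|U|,\qquad k(U)\le k,\qquad|\partial U|\le\Delta(|Z|+\epsilon N).
$$

*Proof.* Start with $G-Z$. While a vertex of $W$ remains, consider its balls $B_j$ in the remaining graph. Some $j<I$ satisfies $|B_{j+1}|\le(1+\epsilon)|B_j|$, and $|B_j|\le k$. Add $B_j$ to $U$ and delete $B_{j+1}$.

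The sets added to $U$ are pairwise nonadjacent. The shells $B_{j+1}\setminus B_j$ have total size at most $\epsilon|U|$. All of $W$ is eventually deleted, so $|W|\le(1+\epsilon)|U|$. Every edge leaving $U$ ends in $Z$ or in a shell. ∎

### C.2 Analysis of One Epoch

**Lemma 5.** Assume the conditions of Theorem 2, and let $800ND\le t\le T$. An epoch at scale $t$ has a deterministic length between $4t$ and $O(t\ell^2)$. For every input policy $\pi$:

- (a) the output satisfies $\mathbb E\,\mathrm{err}(\pi')\le8\eta+O(\ell\Phi_T/t)$;
- (b) the expected number of failures in the first $m$ rounds of the epoch is at most $(17\,\mathrm{err}(\pi)+8\eta)m+O(\ell^2\Phi_T)$.

*Proof.* We have $pt\ge1$, $k\le N$ and $\Phi_T=ND+\Psi_T$. Also $n_2=O(t\ell/N)$ and $32\ell\le n_3=O(\ell\min\{N,pt\})$. A draw lasts $O(\ell/p)$ rounds, and $1/p\le N$. These bounds give the stated length.

Call an event *negligible* if its probability is at most $2^{-\ell}$. We discard $O(T\ell)$ negligible events below. Their total probability is $O(1/T)$, so their contribution is absorbed in both error terms.

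*Stage 1: draws are nearly unbiased.* Put $b(q)=f(q,\pi)$. Since $D+\ell\le2D\ell$, Lemma 2 gives, outside a negligible event,

$$
\mathbb E_q\mathsf h(b,\hat b)\le\frac{\epsilon}{2N}.
$$

Put $\lambda=b/\hat b$. From (S4), Markov's inequality and $\hat b\ge p\ge1/N$, we get

$$
\mathbb E_q(\sqrt\lambda-1)^2\le\epsilon,\qquad
\mathcal P(S^c)\le16\,\mathrm{err}(\pi)+16\epsilon,\qquad
\mathcal P\big(S\cap\{b<\tfrac34\}\big)\le\frac{64\epsilon}N. \tag{S5}
$$

The first inequality implies $1/2\le\mathbb E_q\lambda\le2$.

Each round of a draw yields a marked query with probability $p\,\mathbb E_q\lambda\ge p/2$, so failure of a draw is negligible. A successful draw has the law $\nu$ with density $\lambda/\mathbb E_q\lambda$ relative to $\mathcal P$. For the analysis, we supply an independent sample from $\nu$ whenever a draw fails. This changes the run only on discarded events, and makes all draws i.i.d. with law $\nu$.

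*Stage 2: the selected map makes few false promises.* For $g'\in\mathcal F$, define

$$
\beta_{g'}(c)=N\,\mathcal P\{q\notin S:\ \phi_{g'}(q)\simeq\phi_{g'}(c),\ f(q,c)<\tfrac34\}\le\Delta+1.
$$

For a query in this set, $g'(q,c)\ge7/8$, so $\mathsf h(f(q,c),g'(q,c))\ge1/128$. Regard one drawn case and its $N$ trials as a single observation. Given the case $c$, the expected square root of its likelihood ratio is at most

$$
\left(1-\frac{\beta_{g'}(c)}{128N}\right)^N\le e^{-\beta_{g'}(c)/128}\le1-\frac{\beta_{g'}(c)}{256(\Delta+1)}.
$$

By Lemma 2, outside a negligible event the selected $g$ satisfies $\mathbb E_\nu\beta_g\le\epsilon$. From now on we condition on the outcome of Stages 1 and 2.

Define

$$
\beta(c)=N\,\mathcal P\{q:\ \phi(q)\simeq\phi(c),\ \text{trying $c$ on $q$ succeeds with probability}<\tfrac34\}.
$$

By (S5), $\beta\le\min\{\Delta+1,\ \beta_g+64\epsilon\}$. Using $1\le2\lambda+2(\sqrt\lambda-1)^2$ to pass from $\nu$ to $\mathcal P$, we obtain

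$$
\mathbb E_\nu\beta\le65\epsilon,\qquad\mathbb E_{\mathcal P}\beta\le4\,\mathbb E_\nu\beta+2(\Delta+1)\epsilon=O(\epsilon). \tag{S6}
$$

Call $c$ *defective* if $\beta(c)>1/3$, and *sound* otherwise. A draw is defective with probability at most $195\epsilon<1/4$. Trying a sound case on a random query of a given adjacent topic succeeds with probability at least $\frac23\cdot\frac34=\frac12$.

*Stage 3: few topics obstruct growth.* Whether a query is assigned to an edge depends only on its topic and on the past. Each ordered edge is active at most once. We may therefore sample in advance, for each ordered edge $(u,v)$, a *stack* of $\ell$ independent queries from $\mathcal P(\cdot\mid\phi=v)$, and read assigned queries from that stack. The stacks are independent of each other and of the seeds.

Let $Y$ be the sum of $\beta$ over all seeds and stack entries. By (S6),

$$
\mathbb EY\le n_3\,\mathbb E_\nu\beta+\Delta\ell N\,\mathbb E_{\mathcal P}\beta=O(N\ell\epsilon).
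$$

Call a topic *poor* if its sound queries have $\nu$-mass below $1/(16N)$. Let $F$ be the set of queries that are defective or have $\lambda<1/4$. By (S5) and (S6), $\mathcal P(F)=O(\epsilon)$. If at most half of a topic's $\mathcal P$-mass lies in $F$, its sound queries have $\nu$-mass at least $\frac1{2N}\cdot\frac18$. So there are at most $2N\mathcal P(F)=O(N\epsilon)$ poor topics.

Let $Z$ consist of the poor topics and the topics containing a defective seed or stack entry. There are at most $3Y$ of the latter, so $\mathbb E|Z|=O(N\ell\epsilon)$.

We have $(1+\epsilon)^I\ge e^\ell>N$. Take $W$ as in Lemma 4 and, if it is nonempty, the corresponding $U$. Since $k(U)\le N/(pt)$ and $t\le T$, definition (1) gives

$$
|U|\le\Psi_T\max\left\{\frac NT,\ p\,k(U),\ \frac{|\partial U|}{ND}\right\}
\le\Psi_T\left(\frac Nt+\frac{\Delta(|Z|+\epsilon N)}{ND}\right).
$$

Using $|W|\le2|U|$ and $\epsilon/D=N/t$, we conclude that

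$$
\mathbb E|W|=O(N\ell\,\Psi_T/t). \tag{S7}
$$

*Stage 3: all other topics are reached.* Condition on the stacks, on which seeds are defective, and on the values of the defective seeds. This determines $Z$ and $W$. The other seeds remain independent, each with law $\nu$ conditioned on being sound. By Hoeffding's inequality, there are at least $n_3/2$ of them except with probability $e^{-n_3/8}$, which is negligible.

For $v\notin Z\cup W$, the radius-$I$ ball around $v$ in $G-Z$ contains at least $\max\{k,1\}$ topics, none of them poor. It contains no seed with probability at most

$$
\exp\left(-\frac{n_3}2\cdot\frac{\max\{k,1\}}{16N}\right)\le e^{-\ell}.
$$

Discard these events, and now remove this last conditioning. We discard two further kinds of negligible event.

- A given topic receives fewer than $\Delta\ell$ queries in a given sweep. The mean is $8\Delta\ell$, so the Chernoff bound applies.
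- A given ordered edge becomes active with a sound representative, and all of its $\ell$ trials fail. Its stack is unread when it becomes active, so this has probability at most $2^{-\ell}$.

Every representative is a seed or a stack entry, so representatives of topics outside $Z$ are sound. Representatives therefore advance along any path in $G-Z$ by at least one edge per sweep. After $I$ sweeps, every topic outside $Z\cup W$ has one.

Let $\xi$ be the mass of queries on which $\pi^\circ$ succeeds with probability below $3/4$. A topic with representative $c$ contributes at most $\beta(c)/N$ to $\xi$. Thus $\xi\le(|Z|+|W|+Y)/N$ outside the discarded events, and (S7) gives

$$
\mathbb E\xi=O(\ell\Phi_T/t). \tag{S8}
$$

*Stages 4 and 5.* Now use the true topic map $\phi_f$. At most $2\xi N$ true topics have more than half of their mass in the set defining $\xi$. Every other true topic produces a solved query with probability at least $3/(8N)$ in each round of Stage 4. Its absence from $\mathcal C$ is therefore negligible.

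By admissibility of $f$, we then have $\mathbb E_qx^\star(q)\le\eta+2\xi$ in Lemma 3, with $K=4N\ell+1$. By that lemma and (S8), the first $m\le t$ rounds of Stage 5 have at most $8\eta m+O(\ell\Phi_T)$ expected failures. Taking $m=t$ proves (a).

In Stages 1–3, the agent departs from $\pi$ only on queries outside $S$. By (S5), each such round fails with probability at most $17\,\mathrm{err}(\pi)+16\epsilon$. The terms $16\epsilon$ sum to $O(ND\ell^2)$ over the epoch. Stage 4 has at most $4N\ell$ failures. Adding the bound for Stage 5 proves (b). ∎

### C.3 Proof of Theorem 2

If $T<\lceil800ND\rceil$, then $R_T\le T=O(\Phi_T)$. Otherwise, every epoch that starts within the horizon has scale $t\le T$, since an epoch at scale $t/2$ lasts at least $2t$ rounds. There are at most $\ell$ such epochs.

The input policy at scale $t$ satisfies $\mathbb E\,\mathrm{err}(\pi)\le8\eta+O(\ell\Phi_T/t)$. For the first epoch this holds because $\Phi_T/t=\Omega(1)$. For later epochs it follows from Lemma 5(a).

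By Lemma 5(b), an epoch with $m=O(t\ell^2)$ rounds inside the horizon contributes at most $144\eta m+O(\ell^3\Phi_T)$. Summing over the epochs proves the theorem. ∎

## D Proofs for Specific Geometries

**Proof of Corollary 1.** Put $x=1/(pD)$, so that the claimed rate is $\min\{T,ND(1+x^\alpha)\}$. We always have $\Psi_T\le\min\{T,N/p\}$. This settles the case $x\le1$. It also settles the edgeless graph, where $U=V$ gives equality. Assume from now on that $x>1$.

*Upper bounds.* A set with $k(U)>N/2$ has value at most $2/p\le2ND$. For the other sets, suppose that $|\partial A|\ge h|A|^{1-\theta}$ whenever $1\le|A|\le N/2$. Summing over components gives $|\partial U|\ge h|U|\,k(U)^{-\theta}$. The value of $U$ is then at most

$$
ND\min\left\{\frac x{k(U)},\ \frac{k(U)^\theta}h\right\}=O\big(ND\,x^{\theta/(1+\theta)}\big).
$$

Connected graphs satisfy the hypothesis with $\theta=1$, and expanders with $\theta=0$. For the grid, Bollobás and Leader [13] prove that every $A\subseteq[m]^d$ with $1\le|A|\le m^d/2$ satisfies

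$$
|\partial A|\ge\min_{1\le r\le d}r\,|A|^{1-1/r}m^{d/r-1}.
$$

The right side is at least $|A|^{1-1/d}$, so $\theta=1/d$ applies.

*Lower bound for trees.* Root the tree and fix an integer $j\ge1$. Repeatedly choose a deepest vertex whose remaining subtree has more than $j$ vertices, delete it, and set its descendants aside. At most $N/(j+1)$ vertices are deleted. The undeleted vertices form a set $U$ with

$$
|U|\ge N/2,\qquad k(U)\le j,\qquad|\partial U|\le\Delta N/j. \tag{S9}
$$

For $j=\lceil\sqrt x\rceil$, its value is $\Omega(\min\{T,ND\sqrt x\})$.

*Lower bound for grids.* Delete all vertices having a coordinate divisible by $j+1$. The remaining set satisfies

$$
|U|\ge2^{-d}N,\qquad k(U)\le j^d,\qquad|\partial U|\le\Delta dN/j. \tag{S10}
$$

For $j=\lceil x^{1/(d+1)}\rceil$, its value is $\Omega_d(\min\{T,NDx^{1/(d+1)}\})$. ∎

**Proof of Corollary 2.** Take $D=2\log N$.

(a) Always retrieve a best case. The first success takes at most $1/p=N$ rounds in expectation. Once a topic has a stored case, the next query from any given neighbour is solved, and that query takes $N$ rounds to arrive in expectation. The diameter is at most $2\log_2N$. So the round $\sigma_v$ in which topic $v$ first receives a case satisfies $\mathbb E\sigma_v\le N+2N\log_2N$. No query of topic $v$ fails after $\sigma_v$, and hence $R_T\le\frac1N\sum_v\mathbb E\sigma_v=O(N\log N)$.

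(b) Let $\mathcal C$ be the first $K=N\lceil\log T\rceil$ queries. A given topic is missing from $\mathcal C$ with probability at most $1/T$. Lemma 3 gives $R_T\le K+8+10KD=O(N\log^2N)$.

(c) Use (S9) with $j=\lceil\sqrt N\rceil$, and trim as in Note B.3. This gives $N/8\le|U|\le N/2$, $k(U)\le\lceil\sqrt N\rceil$ and $|\partial U|\le3\sqrt N$. For large $N$, Proposition 1 applies and yields coverage gap $\Omega(N^{3/2})$.

In that construction the cores are the same for every utility. Consider the agent that retrieves a case from the query's own core whenever one is stored, and chooses $\bot$ otherwise. It makes a best available choice unless $\delta(q_t)>0$. By (S1), this has probability at most $9/\sqrt N$, so its retrieval regret is $O(N)$. ∎

**Proof of Corollary 3.** For the upper bound, put $\eta=\varepsilon/144$ and $m=\lceil2L/\eta\rceil$. Divide the cube into $m^d$ equal cells, and let $\phi_f(q)$ be the cell containing $\psi_f(q)$. Points in equal or adjacent cells are within distance $2/m$. Hence every $f$ is $([m]^d,p,\eta)$-admissible, and $p\ge m^{-d}$. Apply Theorem 2 and Corollary 1.

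For the lower bound, let $G$ have vertex set $[L]^d$, with edges between vertices at $\ell_\infty$-distance one. Take any $(G,p,0)$-admissible instance. Append to each query an independent uniform point $z\in[0,1)^d$, which the utilities ignore. The agent could have generated these points itself, so the lower bounds are unchanged. Define

$$
\psi_f(q,z)=\frac{\phi_f(q)-(1,\dots,1)+z}{L}.
$$

This point is uniform on the cube. Queries whose topics are neither equal nor adjacent are mapped at least $1/L$ apart, so the required inequality for $1-f$ holds.

Put $N=L^d$ and $x=1/(pD)\le N$. If $x$ is below a sufficiently large constant depending on $d$, then $T^\star=O_d(ND)$, and Proposition 2 gives the claim. Otherwise use (S10), which also holds for this graph, with $j=\lceil x^{1/(d+1)}\rceil$. For large $L$ we have $j^d\le N/4$, so the set can be trimmed. The trimmed set $U'$ has $|U'|\ge2^{-d-2}N$, and $|\partial U'|\le|U'|/(8\Delta)$ because $j$ is large. Proposition 1 now gives regret $\Omega_d(\min\{T,T^\star/\log L\})$. ∎
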